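\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Search}{\textsc{Search}}
\newcommand{\Gap}{\textsc{Gap}}
\newcommand{\eop}{\hfill$\square$}
\begin{document}

\title{Optimal Approximation of Matrix Rank Minimization by Semidefinite Programs, with an Application to Quadratic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao proved that rank minimization over a bounded closed set can be approximated to any accuracy through a semidefinite model, provided that some minimum rank element also has the least Frobenius norm in the set. We remove both this hypothesis and the boundedness, and we determine what the removal costs. Let $r$ be the minimum rank, and suppose that the squared Frobenius norm of some minimum rank element exceeds the least value on the set by at most $\Delta$. Every closed set has this property for some $\Delta$, and Zhao's case is $\Delta=0$. We give a scheme that returns a feasible matrix whose $(r+1)$st singular value is at most $\delta$. It finds $r$ exactly for small $\delta$, and its output tends to the set of minimum rank solutions. On a convex set, and for $\delta^2\le\Delta$, it solves
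$\exp(O(r\min\{\Delta/\delta^2,\sqrt{r\Delta}/\delta\}))$
convex problems, whatever the dimensions of the matrices. These are semidefinite programs when the set is given by linear matrix inequalities. For every $r$ and every sufficiently large $\Delta/\delta^2$, the exponent is optimal up to an absolute constant among all methods that minimize convex functions over the feasible set. Under the gap exponential time hypothesis, it cannot be lowered for explicitly given sets either. As an application, we obtain certificates of dimension-free length for a system of quadratic equations to have only the zero solution.
\end{abstract}

\section{Introduction}

We write $\R^{m\times n}$ for the real $m\times n$ matrices, with inner product $\langle X,Y\rangle=\tr(X^TY)$, and $S^n$ for the symmetric matrices of order $n$, with the semidefinite order $\succeq$. The spectral, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. The singular values are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, continued by zeros. Truncating a singular value decomposition after $r$ terms gives a matrix $[X]_r$. By the Eckart--Young--Mirsky theorem, it is a nearest matrix of rank at most $r$ in each of these norms.

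Let $C\subseteq\R^{m\times n}$ be a nonempty closed set, and exclude the trivial case $0\in C$. We study the problem
\begin{equation}\label{rank}
r^*=\min\{\rank(X):\ X\in C\},
\end{equation}
which is NP-hard already for affine $C$; see \cite{RFP}. Zhao \cite{Zhao} approximated the rank by $\phi_\varepsilon(X)=\sum_i\sigma_i(X)^2/(\sigma_i(X)^2+\varepsilon)$ and derived from it the model
\begin{equation}\label{zhao}
\min\left\{\tr(Y)+\frac1\gamma\tr(Z):\
\begin{pmatrix}Y&X\\X^T&Z+\varepsilon I\end{pmatrix}\succeq0,\
\begin{pmatrix}I&X\\X^T&Z\end{pmatrix}\succeq0,\ X\in C\right\}.
\end{equation}
This is a semidefinite program (SDP) when $C$ is given by linear matrix inequalities. His main theorem \cite[Theorem 3.1]{Zhao} assumes that $C$ is bounded and that one matrix $X^*\in C$ minimizes both the rank and the Frobenius norm. It concludes that, as $\varepsilon,\gamma,\gamma/\varepsilon\to0$, the solutions of (\ref{zhao}) satisfy $\tr(Y)\to r^*$ and $\tr(Z)\to\|X^*\|_F^2$, and that $X$ tends to the solution set of (\ref{rank}).

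To measure the failure of this hypothesis, put
\[
\rho=\min_{X\in C}\|X\|_F^2,\qquad
\rho^*=\min\{\|X\|_F^2:\ X\in C,\ \rank(X)\le r^*\},\qquad
\Delta^*=\rho^*-\rho .
\]
Both minima are taken over nonempty closed sets, so they are attained. We call $\Delta^*$ the \emph{norm defect} of $C$. Zhao's hypothesis is $\Delta^*=0$, and on convex sets his theorem cannot hold without it. Indeed, if $C$ is convex and $X_0$ is its element of least Frobenius norm, then $\langle X_0,X-X_0\rangle\ge0$ on $C$, that is,
\begin{equation}\label{pyth}
\|X-X_0\|_F^2\le\|X\|_F^2-\rho\qquad\text{for all }X\in C.
\end{equation}
Comparison with $X_0$ shows that a solution of (\ref{zhao}) has $\|X\|_F^2\le\rho+\gamma\min\{m,n\}$. So it tends to $X_0$, whatever the rank of $X_0$. On the correlation matrices, for example, the limit is $I$, although $r^*=1$.

Several other approaches to (\ref{rank}) are known. Nuclear norm minimization is exact under conditions such as restricted isometry \cite{RFP}. Smoothing and penalty methods \cite{LZ,MBAJ,SM} lead to problems that are again nonconvex. Greedy methods \cite{SGS} have dimension-free rates, but the rank of their output grows with the accuracy. Enumerating a net of column spaces always applies, at a cost exponential in the dimension. Bertsimas, Cory-Wright, Lo and Pauphilet \cite{BCLP} proved finite convergence, to any tolerance, of an eigenvector branching method for matrix completion. Hardness results for approximate completion are in \cite{HMRW,CH}.

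The closest worst-case bounds known to us concern a subspace containing a rank-one matrix. Barak, Kothari and Steurer \cite{BKS} treated this problem by the sum-of-squares hierarchy, and also gave a higher rank version of their structure theorem. Their bounds were recently improved by Jeronimo, Wu and Xu \cite{JWX} and by Anderson, Hopkins and Rajaraman \cite{AHR}. The rounding of \cite{JWX} obtains $\sigma_2\le\delta\sigma_1$ from an SDP of size $n^{O(1/\delta)}$. For positive semidefinite matrices of trace one, this gives $\sigma_2\le\delta$ at the same cost. We reach $\sigma_2\le\delta$ with $2^{O(1/\delta)}$ SDPs of polynomial size. The relative error in those papers is a stronger requirement, and we make no claim about it.

In this paper we prove an approximation theorem for every closed set $C$ (Theorem 3.2). Given $\Delta\ge\Delta^*$ and $\delta>0$, our scheme returns an integer $r_\delta\le r^*$ and a matrix $X_\delta\in C$ with $\sigma_{r_\delta+1}(X_\delta)\le\delta$. The three conclusions of Zhao's theorem hold for it: $r_\delta=r^*$ for small $\delta$, $\|X_\delta\|_F^2\to\rho^*$, and $X_\delta$ tends to the solution set. No bound on $\Delta^*$ has to be known if $C$ is bounded or semialgebraic. For convex $C$ and $\kappa=\Delta/\delta^2\ge1$, the number of convex problems solved is $\exp(O(E(r^*,\kappa)))$, where
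\begin{equation}\label{E}
E(r,\kappa)=r\min\{\kappa,\sqrt{r\kappa}\,\}.
\end{equation}
This number does not depend on $m$, $n$ or the number of constraints. We also show that $\exp(\Omega(E(r^*,\kappa)))$ convex problems are necessary once $\kappa$ exceeds an absolute constant (Theorem 4.2). To our knowledge, neither a dimension-free bound for general convex sets nor its exact exponent was known. As in \cite{Zhao}, each subproblem is regarded as solved exactly. Our upper bounds count subproblems, not bit operations.

The proof draws on several known ideas. Branching along eigenvectors comes from \cite{SBL,BCLP}. Progress is measured by Bregman's projection inequality \cite{Bregman}, as in the mistake bounds of online learning \cite{TRW}. Enumerating a short sequence of corrections is familiar from core-set algorithms \cite{BHI}. Our potential is a shifted form of the square-root regularizer of \cite{ALO}. Its conjugate is essentially the barrier of \cite{BSS}, and we use the same rank-one update formula. What we add is a disjunction, scaled by the current singular values, in which every branch raises the potential by an absolute constant.

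Section 2 introduces the potential and the disjunction. Section 3 contains the approximation scheme and the main theorem, and section 4 the matching lower bounds. Section 5 treats systems of quadratic equations, and section 6 concludes.

\section{Generic search for a matrix of low rank}

This section gives a procedure that looks for a matrix of rank nearly $r$ in an arbitrary compact set. We first construct its objective function. For $X\in\R^{m\times n}$ let
\[
J(X)=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}\in S^{m+n}.
\]
Its nonzero eigenvalues are $\pm\sigma_i(X)$ for $i\le\rank(X)$. Hence $\|J(X)\|_F^2=2\|X\|_F^2$ and $\|J(X)\|_*=2\|X\|_*$. Scalar functions act on symmetric matrices through their eigenvalues. With $\lambda_+=\max\{\lambda,0\}$, define
\[
s(\lambda)=\sqrt{1+\lambda_+}-1,\qquad g(\lambda)=1-\frac1{\sqrt{1+\lambda_+}},\qquad G_X=g(J(X)),
\]
and
\[
\Psi(X)=\tr\big(s(J(X))^2\big)=\sum_i\Big(\sqrt{1+\sigma_i(X)}-1\Big)^2 .
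\]
For $0\preceq G\prec I$ put
\[
\Theta(G)=\tr\big(G^2(I-G)^{-1}\big)=\tr\big((I-G)^{-1}\big)-\tr(I+G).
\]
The first result shows that $\Psi$ is the value of an SDP and identifies the dual.

\textbf{Lemma 2.1.} \emph{For every $X\in\R^{m\times n}$,
\begin{align}
\Psi(X)&=\min\left\{\tr(Y):\ Y+2S\succeq J(X),\ \begin{pmatrix}I&S\\S&Y\end{pmatrix}\succeq0,\ \ Y,S\in S^{m+n}\right\}\label{primal}\\
&=\max\{\langle G,J(X)\rangle-\Theta(G):\ 0\preceq G\prec I\},\label{dual}
\end{align}
and the maximum is attained at $G_X$.}

\emph{Proof.} The block constraint says that $Y\succeq S^2$. For feasible $(Y,S)$ and $G$ we therefore have
\begin{align*}
\tr(Y)=\langle G,Y\rangle+\langle I-G,Y\rangle
&\ge\langle G,J(X)-2S\rangle+\langle I-G,S^2\rangle\\
&=\langle G,J(X)\rangle-\Theta(G)+\big\|(I-G)^{1/2}S-(I-G)^{-1/2}G\big\|_F^2 .
\end{align*}
So every value in (\ref{primal}) is at least every value in (\ref{dual}). Since $s(\lambda)^2+2s(\lambda)=\lambda_+$, the pair $S=s(J(X))$, $Y=S^2$ is feasible, and its value is $\Psi(X)$. Since $g=s/(1+s)$, we have $g(\lambda)\lambda-g(\lambda)^2/(1-g(\lambda))=s(\lambda)^2$. Thus $G_X$ also has value $\Psi(X)$. \eop

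We shall work with the Bregman distance
\[
D(X',X)=\Psi(X')-\Psi(X)-\langle G_X,J(X'-X)\rangle .
\]
By Lemma 2.1 it can also be written as
\begin{equation}\label{Dalt}
D(X',X)=\Psi(X')-\langle G_X,J(X')\rangle+\Theta(G_X).
\end{equation}

\textbf{Lemma 2.2.} \emph{The function $\Psi$ is convex and differentiable, and
\begin{equation}\label{Dbound}
0\le D(X',X)\le\min\{\|X'-X\|_F^2,\ 2\|X'-X\|_*\}.
\end{equation}
If $X$ minimizes $D(\cdot,B)$ over a convex set $K$, then
\begin{equation}\label{three}
D(X',B)\ge D(X,B)+D(X',X)\qquad\text{for all }X'\in K.
\end{equation}}

\emph{Proof.} Convexity and $D\ge0$ follow from (\ref{dual}) and (\ref{Dalt}). Hence
\[
D(X',X)\le D(X',X)+D(X,X')=\langle G_{X'}-G_X,J(X'-X)\rangle .
\]
As $\|G_{X'}-G_X\|\le1$, the right side is at most $2\|X'-X\|_*$. Next, $g$ is $\frac12$-Lipschitz. If symmetric matrices $M,M'$ have orthonormal eigenbases $(p_i),(p'_j)$ with eigenvalues $(\lambda_i),(\lambda'_j)$, then
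\[
\|g(M)-g(M')\|_F^2=\sum_{i,j}\big(g(\lambda_i)-g(\lambda_j')\big)^2(p_i^Tp_j')^2\le\tfrac14\|M-M'\|_F^2 .
\]
So the right side is also at most $\frac12\|J(X'-X)\|_F^2=\|X'-X\|_F^2$. This proves (\ref{Dbound}), which implies differentiability. Finally,
\[
D(X',B)-D(X,B)-D(X',X)=\langle G_X-G_B,J(X'-X)\rangle .
\]
This is the derivative of $D(\cdot,B)$ at the minimizer $X$ in the feasible direction $X'-X$, so it is nonnegative. \eop

We turn to the disjunction. For each $k$, fix a set $W_k$ of unit vectors in $\R^k$ such that every unit vector is within distance $1/4$ of $W_k$. One can take $|W_k|\le9^k$ \cite[Corollary 4.2.13]{Ver}. Replacing unit vectors $u,v$ by nearest points of such sets changes $u^TMv$ by at most $\|M\|/2$. Consequently
\begin{equation}\label{net}
\|M\|\le2\max_{w\in W_k}|w^TMw|\quad(M\in S^k),\qquad
\|M\|\le2\max_{u\in W_k,\,v\in W_l}u^TMv\quad(M\in\R^{k\times l}).
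\end{equation}

Suppose that $\sigma_{r+1}(X)>1$, and write $\sigma_i=\sigma_i(X)$. Choose orthonormal eigenvectors $q_1,\dots,q_{r+1}$ of $J(X)$ for the eigenvalues $\sigma_1,\dots,\sigma_{r+1}$. Let $Q$ be the matrix with columns $\sigma_i^{-1/2}q_i$, so that $Q^TJ(X)Q=I$. The \emph{cuts at $X$} are the half-spaces
\begin{equation}\label{cuts}
\{X':\ (Qw)^TJ(X')Qw\le\tfrac12\},\qquad\{X':\ (Qw)^TJ(X')Qw\ge\tfrac32\},\qquad w\in W_{r+1}.
\end{equation}
There are at most $2\cdot9^{r+1}$ of them. The next lemma is the key step. Its constant depends neither on $r$ nor on the size of the singular values.

\textbf{Lemma 2.3.} \emph{Let $\sigma_{r+1}(X)>1$.}

(i) \emph{Every matrix of rank at most $r$ lies in some cut at $X$.}

(ii) \emph{Every matrix $X'$ in a cut at $X$ satisfies $D(X',X)\ge1/56$.}

\emph{Proof.} (i) If $\rank(X')\le r$, then $J(X')$ has at most $r$ positive eigenvalues. So $M=Q^TJ(X')Q\in S^{r+1}$ is not positive definite, and $\|M-I\|\ge1$. By (\ref{net}), $|w^TMw-1|\ge1/2$ for some $w\in W_{r+1}$.

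(ii) Let $z=Qw$ define the cut. Choose $t\in\{-\frac1{12},\frac1{12}\}$ such that
\[
t\,(z^TJ(X')z-1)\ge\tfrac1{24}.
\]
Put $A=(I-G_X)^{-1}$, so that $Aq_i=\sqrt{1+\sigma_i}\,q_i$. Since $\sigma_i>1$ for $i\le r+1$,
\[
z^Tz=\sum_i\frac{w_i^2}{\sigma_i}\le1,\qquad
\alpha:=z^TAz=\sum_iw_i^2\frac{\sqrt{1+\sigma_i}}{\sigma_i}\le\frac32,\qquad
\beta:=z^TA^2z=1+z^Tz\le2 .
\]
We claim that $G=G_X+tzz^T$ is feasible in (\ref{dual}). The span of $q_1,\dots,q_{r+1}$ contains $z$ and is invariant under $G_X$. On this span the eigenvalues of $G_X$ exceed $1-1/\sqrt2>1/12$. Hence $G\succeq0$. Also $t\alpha\le1/8$, so $I-G=A^{-1}-tzz^T\succ0$.

The Sherman--Morrison formula gives $(I-G)^{-1}=A+tAzz^TA/(1-t\alpha)$. Therefore
\[
\Theta(G)-\Theta(G_X)=\frac{t\beta}{1-t\alpha}-tz^Tz=t+\frac{t^2\alpha\beta}{1-t\alpha}.
\]
Inserting $\Psi(X')\ge\langle G,J(X')\rangle-\Theta(G)$ into (\ref{Dalt}), we obtain
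\[
D(X',X)\ge t\,(z^TJ(X')z-1)-\frac{t^2\alpha\beta}{1-t\alpha}\ge\frac1{24}-\frac3{144}\cdot\frac87=\frac1{56}.
\]
This proves (ii). \eop

These lemmas lead to the following procedure, denoted by $\Search(K,B,r,\delta)$. Its input is a compact set $K\subset\R^{m\times n}$, a center $B\in\R^{m\times n}$, an integer $r\ge1$ and a tolerance $\delta>0$. The nodes of its tree are sets.

\emph{Step 1.} Replace $K$ by $K/\delta$ and $B$ by $B/\delta$. Make $K$ the root.

\emph{Step 2.} If all nodes have been processed, report failure. Otherwise take an unprocessed node $K'$ and solve
\begin{equation}\label{node}
\min\left\{\tr(Y)-\langle G_B,J(X)\rangle:\ Y+2S\succeq J(X),\ \begin{pmatrix}I&S\\S&Y\end{pmatrix}\succeq0,\ X\in K'\right\}.
\end{equation}
If $K'$ is empty, it is a leaf, and Step 2 is repeated.

\emph{Step 3.} Let $X$ be optimal in (\ref{node}). If $\sigma_{r+1}(X)\le1$, return $\delta X$. Otherwise give $K'$ the children $K'\cap H$, one for each cut $H$ at $X$, and go to Step 2.

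By Lemma 2.1, problem (\ref{node}) minimizes $D(\cdot,B)$ over $K'$. It is an SDP whenever $K$ has a semidefinite representation.

\textbf{Theorem 2.4.} (i) \emph{The procedure terminates. It either returns $X\in K$ with $\sigma_{r+1}(X)\le\delta$ or reports failure. In the second case $K$ contains no matrix of rank at most $r$.}

(ii) \emph{Suppose that $K$ is convex and that
\[
\min\{\|X-B\|_F^2/\delta^2,\ 2\|X-B\|_*/\delta\}\le L\qquad\text{for all }X\in K.
\]
Then the tree has depth at most $56L+1$, and it has at most $2(2\cdot9^{r+1})^{56L+1}$ nodes.}

\emph{Proof.} By Step 1 we may assume $\delta=1$.

(i) Along a path from the root, each minimizer lies in a cut at every earlier one. By Lemma 2.3(ii) and (\ref{Dbound}), these minimizers have pairwise Frobenius distances at least $56^{-1/2}$. Since $K$ is compact, the depth is bounded and the tree is finite. If $K$ contains a matrix of rank at most $r$, then by Lemma 2.3(i) this matrix passes from any branched node containing it to one of the children. So the leaves cannot all be empty.

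(ii) All nodes are convex. By (\ref{three}) and Lemma 2.3(ii), the minimum of $D(\cdot,B)$ increases by at least $1/56$ from a node to any nonempty child. By (\ref{Dbound}), this minimum lies in $[0,L]$. Thus nonempty nodes have depth at most $56L$, and both bounds follow. \eop

For example, if $K$ is a convex subset of the unit nuclear norm ball and $\delta\le1$, then the center $B=0$ gives a tree with $\exp(O(r/\delta))$ nodes.

\section{Approximation of the rank minimization problem}

We now choose the set and the center in Theorem 2.4 so that the cost is governed by the norm defect, and not by the size of $C$ or of its solutions. Fix $X_0\in C$ with $\|X_0\|_F^2=\rho$.

\textbf{Lemma 3.1.} \emph{Let $C$ be convex. If $X\in C$ satisfies $\rank(X)\le r$ and $\|X\|_F^2\le\rho+\Delta$, then
\begin{equation}\label{local}
\|X-[X_0]_r\|_F\le2\sqrt\Delta,\qquad\|X-[X_0]_r\|_*\le\sqrt{8r\Delta}.
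\end{equation}}

\emph{Proof.} By the minimality of $[X_0]_r$ and by (\ref{pyth}), $\|X_0-[X_0]_r\|_F\le\|X_0-X\|_F\le\sqrt\Delta$. The triangle inequality gives the first bound. The second follows because $X-[X_0]_r$ has rank at most $2r$. \eop

Given $\Delta\ge0$ and $\delta>0$, let $k=\lceil\Delta/\delta^2\rceil$ and $\Delta_j=\min\{j\delta^2,\Delta\}$ for $0\le j\le k$. Define the compact sets
\[
K_{r,j}=\{X\in C:\ \|X\|_F^2\le\rho+\Delta_j,\ \text{and (\ref{local}) holds}\}.
\]
If $C$ is not convex, condition (\ref{local}) is omitted from this definition. The approximation scheme is as follows.

\emph{Step 1.} Compute $X_0$.

\emph{Step 2.} For $r=1,2,\dots$, and for each $r$ for $j=0,\dots,k$, run $\Search(K_{r,j},[X_0]_r,r,\delta)$.

\emph{Step 3.} Stop at the first run that returns a matrix. Output this matrix as $X_\delta$, and the current $r$ as $r_\delta$.

The scheme always stops, because $X_0\in K_{r,0}$ for $r=\rank(X_0)$. To state our main result, put
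\[
\delta^*(\Delta)=\min\{\sigma_{r^*}(X):\ X\in C,\ \|X\|_F^2\le\rho+\Delta\}.
\]
This number is positive, since the set is compact and its elements have rank at least $r^*$.

\textbf{Theorem 3.2.} \emph{Let $C\subseteq\R^{m\times n}$ be any nonempty closed set with $0\notin C$, and let $\Delta\ge\Delta^*$.}

(i) \emph{For every $\delta>0$ we have $X_\delta\in C$, $r_\delta\le r^*$ and $\sigma_{r_\delta+1}(X_\delta)\le\delta$.}

(ii) \emph{If $\delta<\delta^*(\Delta)$, then $r_\delta=r^*$ and $\|X_\delta\|_F^2\le\rho^*+\delta^2$. As $\delta\to0$,
\[
\phi_\delta(X_\delta)\to r^*,\qquad\|X_\delta\|_F^2\to\rho^*,
\]
and the distance from $X_\delta$ to $\{X\in C:\rank(X)=r^*,\ \|X\|_F^2=\rho^*\}$ tends to zero.}

(iii) \emph{If $C$ is convex and $\delta^2\le\Delta$, then the scheme solves at most
\[
\exp\left(c\,r^*\min\left\{\frac{\Delta}{\delta^2},\frac{\sqrt{r^*\Delta}}{\delta}\right\}\right)
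\]
convex problems, where $c$ is an absolute constant. They are SDPs if $C$ has a semidefinite representation.}

\emph{Proof.} (i) Let $X^*\in C$ have rank $r^*$ and $\|X^*\|_F^2=\rho^*$. Let $j^*$ be the least index with $\Delta_{j^*}\ge\Delta^*$. It exists because $\Delta_k=\Delta$, and it satisfies $\Delta_{j^*}\le\Delta^*+\delta^2$. We have $X^*\in K_{r^*,j^*}$, using Lemma 3.1 in the convex case. By Theorem 2.4(i), the scheme stops no later than at the pair $(r^*,j^*)$. This proves (i).

(ii) If $r_\delta<r^*$, then $\delta^*(\Delta)\le\sigma_{r^*}(X_\delta)\le\sigma_{r_\delta+1}(X_\delta)\le\delta$. Hence for $\delta<\delta^*(\Delta)$ the scheme stops at a pair $(r^*,j)$ with $j\le j^*$, and
\begin{equation}\label{out}
r_\delta=r^*,\qquad X_\delta\in C,\qquad\sigma_{r^*+1}(X_\delta)\le\delta,\qquad\|X_\delta\|_F^2\le\rho^*+\delta^2 .
\end{equation}
The limits follow from (\ref{out}) alone. As $\delta\to0$, the matrices $X_\delta$ stay in a compact subset of $C$. Every accumulation point has rank at most $r^*$ and squared norm at most $\rho^*$, so equality holds in both. This gives the convergence of $X_\delta$ and of its norm. On that compact subset $\sigma_{r^*}$ is bounded away from zero, so each of the first $r^*$ terms of $\phi_\delta(X_\delta)$ tends to $1$. Each remaining term is at most $\delta$.

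(iii) Put $\kappa=\Delta/\delta^2\ge1$ and $h=\min\{\kappa,\sqrt{r^*\kappa}\}\ge\sqrt\kappa$. By (\ref{local}), Theorem 2.4(ii) applies to each run with
\[
L=\min\{4\kappa,\ 2\sqrt{8r\kappa}\}\le6h .
\]
The number of runs is at most $r^*(\kappa+2)\le r^*e^{2h}$. Including Step 1, the number of problems is thus at most
\[
1+2r^*e^{2h}\big(2\cdot9^{r^*+1}\big)^{336h+1}\le\exp(c\,r^*h).
\]
Frobenius and nuclear norm balls have semidefinite representations of order $O(m+n)$; see \cite{RFP} for the latter. So each problem consists of the constraints of $C$, a fixed number of linear matrix inequalities of order $O(m+n)$, and at most $336h+1$ cuts. \eop

The range $\Delta<\delta^2$ omitted from (iii) needs no search. In that range (\ref{pyth}) gives $\sigma_{r^*+1}(X_0)\le\|X_0-X^*\|_F<\delta$, so a single convex problem reaches the tolerance. For convex $C$ and $\Delta=0$, the scheme returns $X_0$, which is the limit of the solutions of (\ref{zhao}).

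The next result dispenses with a known bound on $\Delta^*$. It covers all affine sets and their intersections with the positive semidefinite cone, bounded or not.

\textbf{Corollary 3.3.} \emph{Let $C$ be as in Theorem 3.2, and assume that it is bounded or semialgebraic. Run the scheme with $0<\delta<1$ and $\Delta=\log(1/\delta)$. Then $r_\delta=r^*$ for all sufficiently small $\delta$, and the limits in Theorem 3.2(ii) hold.}

\emph{Proof.} For small $\delta$ we have $\Delta\ge\Delta^*$. By (\ref{out}), it is enough to show that $\delta<\delta^*(\log(1/\delta))$ for small $\delta$. If $C$ is bounded, then $\delta^*(\Delta)\ge\min_C\sigma_{r^*}>0$. If $C$ is semialgebraic, then so is the function $\Delta\mapsto1/\delta^*(\Delta)$, by the Tarski--Seidenberg theorem. A semialgebraic function of one variable is bounded by a power of the variable near $+\infty$ \cite[Proposition 2.6.1]{BCR}. Thus $\delta^*(\log(1/\delta))\ge(\log(1/\delta))^{-b}>\delta$ for some $b$ and all small $\delta$. \eop

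Although the tolerance is imposed in the spectral norm, the nuclear norm bound in (\ref{local}) transfers it to other norms without any factor depending on the dimension. Let
\[
e_{r,p}(X)=\Big(\sum_{i>r}\sigma_i(X)^p\Big)^{1/p}
\]
be the distance from $X$ to $[X]_r$ in the Schatten $p$-norm.

\textbf{Corollary 3.4.} \emph{Let $C$ be closed and convex, and suppose that it contains a matrix of rank at most $r$ and squared Frobenius norm at most $\rho+\Delta$. Let $1<p<\infty$ and $0<\eta\le\nu:=\sqrt{8r\Delta}$. Then a matrix $X\in C$ with $e_{r,p}(X)\le\eta$ can be found by solving $\exp(O(r(\nu/\eta)^{p/(p-1)}))$ convex problems. For the Frobenius norm this number is $\exp(O(r^2\Delta/\eta^2))$.}

\emph{Proof.} Put $\delta=(\eta^p/\nu)^{1/(p-1)}$ and run $\Search(K_{r,k},[X_0]_r,r,\delta)$. By Lemma 3.1 and Theorem 2.4, it returns a matrix $X$, and we may take $L=2\nu/\delta=2(\nu/\eta)^{p/(p-1)}$. Moreover $e_{r,1}(X)\le\|X-[X_0]_r\|_*\le\nu$. Hence $e_{r,p}(X)^p\le\delta^{p-1}\nu=\eta^p$. \eop

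\section{Optimality of the approximation scheme}

In this section we show that the exponent (\ref{E}) cannot be improved. The lower bounds hold for the following decision problem, denoted by $\Gap(r,\Delta,\delta)$. Given a nonempty compact convex set $C$ of square matrices of any order, distinguish between
\[
\text{(Yes)}\quad r^*=r\ \text{ and }\ \Delta^*\le\Delta;\qquad\qquad
\text{(No)}\quad\sigma_{r+1}(X)>\delta\ \text{ for all }X\in C.
\]
By scaling, the problem depends on $\Delta$ and $\delta$ only through $\kappa=\Delta/\delta^2$. For $\kappa\ge1$, the run $\Search(K_{r,k},[X_0]_r,r,\delta)$ decides it with $\exp(O(E(r,\kappa)))$ convex problems.

All hard instances will be subsets of one set. For integers $r,d\ge1$ put $N=rd$ and $a=\lceil\sqrt{\max\{r,d\}}\,\rceil$. Let $P$ consist of the matrices
\[
X=\begin{pmatrix}aI_r&V^T\\V&Z\end{pmatrix}\succeq0\qquad\text{with}\qquad
V\in[-1,1]^{d\times r},\quad\tr(Z)=N/a,\quad Z\preceq64aI_d .
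\]
This set is compact and convex, and it contains the matrix with $V=0$ and $Z=(r/a)I$. For a sign matrix $S\in\{-1,1\}^{d\times r}$, let $X_S$ be the block matrix with $V=S$ and $Z=SS^T/a$.

\textbf{Lemma 4.1.} (i) \emph{If $S$ is uniformly random, then $X_S\in P$ with probability at least $0.97$.}

(ii) \emph{Every closed set $C$ with $X_S\in C\subseteq P$ has $r^*=r$ and $\Delta^*\le66N$.}

(iii) \emph{Every $X\in P$ satisfies $e_{r,1}(X)\ge(N-\|V\|_F^2)/(5184a)$.}

\emph{Proof.} (i) The only constraint that can fail is $\|S\|\le8a$. For unit vectors $u,v$, Hoeffding's inequality gives $\Pr(u^TSv>4a)\le e^{-8a^2}$. By (\ref{net}),
\[
\Pr(\|S\|>8a)\le9^{r+d}e^{-8a^2}\le(81e^{-8})^{a^2}<0.03 .
\]

(ii) Every element of $P$ has rank at least $r$ and squared Frobenius norm at least $ra^2$. The matrix $X_S$ has rank $r$, and
\[
\|X_S\|_F^2-ra^2=2N+\|Z\|_F^2\le2N+64a\tr(Z)=66N .
\]

(iii) Let $T=Z-VV^T/a$. Then $0\preceq T\preceq64aI$ and $\tr(T)=(N-\|V\|_F^2)/a$. Also $VV^T\preceq aZ$, so $\|V\|\le8a$. We have
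\[
\diag(aI,T)=RXR^T,\qquad R=\begin{pmatrix}I&0\\-V/a&I\end{pmatrix},\qquad\|R\|\le9 .
\]
Hence $81\sigma_i(X)\ge\sigma_i(\diag(aI,T))\ge\sigma_i(\diag(aI,T/64))$ for all $i$. The $d$ smallest eigenvalues of the last matrix are those of $T/64$. Summing over $i>r$ proves (iii). \eop

For $0<\theta\le1/2$ put $\delta_\theta=\theta r/(6000a)$ and $c_\theta=10^{10}/\theta^2$. Since $e_{r,1}(X)\le d\,\sigma_{r+1}(X)$, Lemma 4.1(iii) gives
\begin{equation}\label{round}
X\in P,\quad\sigma_{r+1}(X)\le\delta_\theta\qquad\Longrightarrow\qquad N-\|V\|_F^2<\theta N .
\end{equation}
Since $a^2\le4\max\{r,d\}$, we also have
\begin{equation}\label{kappa}
66N/\delta_\theta^2\le c_\theta\max\{d,\ d^2/r\}.
\end{equation}

We first consider algorithms that learn about $C$ through \emph{convex queries}. A query is any lower semicontinuous convex function $f$ with values in $\R\cup\{+\infty\}$, and the answer is some minimizer of $f$ over $C$. The algorithm must work whichever minimizers are returned. Queries may be adaptive, and all other computation is free. Since $f$ may encode convex constraints, each of the problems (\ref{zhao}) and (\ref{node}) is one query, and so is nuclear norm minimization.

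\textbf{Theorem 4.2.} \emph{There are absolute constants $c',\kappa_0>0$ with the following property. Let $r\ge1$ and $\kappa=\Delta/\delta^2\ge\kappa_0$. If a randomized algorithm decides $\Gap(r,\Delta,\delta)$ with error probability at most $1/3$ using at most $q$ convex queries, then $q\ge\exp(c'E(r,\kappa))$.}

\emph{Proof.} Take $\theta=1/2$, $\kappa_0=(100c_\theta)^2$ and $d=\lfloor\min\{\kappa,\sqrt{r\kappa}\}/c_\theta\rfloor$. Then $d\ge100$ and $N\ge E(r,\kappa)/(2c_\theta)$. By scaling we may assume $\delta=\delta_\theta$. Then (\ref{kappa}) gives $66N\le\Delta$.

For each sign matrix $U$, let $H_U=\{V\in\R^{d\times r}:\langle U,V\rangle\le N/2\}$. Define
\begin{align*}
C_0&=\{X\in P:\ V\in H_U\text{ for all }U\},\\
C_S&=\{X\in P:\ V\in H_U\text{ for all }U\text{ such that }S\in H_U\}.
\end{align*}
Then $\emptyset\ne C_0\subseteq C_S$. On $C_0$ we have $\|V\|_F^2\le\sum_{i,j}|V_{ij}|\le N/2$, so $C_0$ is a No instance by (\ref{round}). If $X_S\in P$, then $X_S\in C_S$, and $C_S$ is a Yes instance by Lemma 4.1(ii).

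For each query $f$, fix a minimizer $X_f$ over $C_0$. On the instance $C_S$, let the answer be $X_f$ whenever $X_f$ also minimizes $f$ over $C_S$. The set
\[
F=\{V:\ V\text{ is the lower left block of some }X\in P\text{ with }f(X)<f(X_f)\}
\]
is convex and disjoint from $\bigcap_UH_U$. By Helly's theorem in $\R^N$, some subfamily of at most $N+1$ of the sets $F,H_U$ has empty intersection. This subfamily includes $F$, because every $H_U$ contains $0$. Thus there is a family $\mathcal U_f$ of at most $N$ sign matrices such that $F\cap\bigcap_{U\in\mathcal U_f}H_U=\emptyset$. If $S\in H_U$ for all $U\in\mathcal U_f$, then $X_f$ minimizes $f$ over $C_S$.

Let $S$ be uniformly random. For fixed $U$, Hoeffding's inequality gives $\Pr(S\notin H_U)\le e^{-N/8}$. Fix the random bits of the algorithm, and consider the queries it makes on $C_0$. They do not depend on $S$. By the union bound, the runs on $C_0$ and $C_S$ coincide except with probability at most $qNe^{-N/8}$. On the other hand, the algorithm answers Yes with probability at most $1/3$ on $C_0$, and with probability at least $0.97\cdot\frac23$ on the random set $C_S$. Therefore $qNe^{-N/8}\ge0.3$. As $N\ge100$, this implies $q\ge e^{N/16}$. We may take $c'=1/(32c_\theta)$. \eop

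The same instances show that, for each fixed $p$, the exponent in Corollary 3.4 has the right order when $\eta$ is small.

\textbf{Corollary 4.3.} \emph{Let $1<p<\infty$, and replace the No case by the condition that $e_{r,p}(X)>\eta$ for all $X\in C$. If
\[
d:=\left\lfloor\left(\frac{\sqrt{r\Delta}}{2\cdot10^5\,\eta}\right)^{p/(p-1)}\right\rfloor\ge\max\{r,100\},
\]
then at least $e^{rd/16}$ convex queries are necessary.}

\emph{Proof.} Scale so that $\eta=d^{1/p}r/(12000a)$. By Lemma 4.1(iii) and H\"older's inequality, $e_{r,p}(X)\ge d^{1/p-1}N/(10368a)>\eta$ on $C_0$. Since $a\le2\sqrt d$, we have
\[
\sqrt{66rN}/\eta\le2\cdot10^5d^{1-1/p}\le\sqrt{r\Delta}/\eta .
\]
So $66N\le\Delta$, and the proof of Theorem 4.2 applies. \eop

An explicit description of $C$ does not help, if one accepts the randomized gap exponential time hypothesis \cite{Dinur,MR}. We use it in the following bounded occurrence form.

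\emph{Gap-ETH.} There are $\beta,c_0>0$ and an integer $b$ such that no randomized algorithm solves the following task in time $O(2^{c_0\ell})$ with error probability at most $1/3$. Given a 3-CNF formula in $\ell$ variables, each occurring in at most $b$ clauses, distinguish the case where it is satisfiable from the case where every assignment violates more than $\beta\ell$ clauses.

\textbf{Theorem 4.4.} \emph{Assume Gap-ETH. There is $c''>0$ such that no randomized algorithm decides $\Gap(r,\Delta,\delta)$, for sets given by rational linear matrix inequalities, in time $2^{c''E(r,\kappa)}$ times a polynomial in the input length. This remains true if $r$ is fixed at any value, and also if $\kappa$ is fixed at a suitable constant.}

\emph{Proof.} Fix a rational $\theta$ with $0<\theta\le\min\{1/2,\beta/(3b)\}$. Given a formula, choose any $r\le\ell$ and put $d=\lceil\ell/r\rceil$, so that $\ell\le N\le2\ell$. Take $\delta=\delta_\theta$ and $\kappa=c_\theta\max\{d,d^2/r\}$. Then $\Delta\ge66N$ by (\ref{kappa}). Considering the cases $d\le r$ and $d\ge r$ separately, we see that $E(r,\kappa)\le c_\theta N\le2c_\theta\ell$.

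Assign the variables to distinct positions $(i,j)$ of a $d\times r$ matrix, and draw a uniformly random sign matrix $U$. Represent the variable in position $(i,j)$ by $U_{ij}V_{ij}$, and its negation by $-U_{ij}V_{ij}$. Repeat literals so that every clause has exactly three. Let $C$ be the subset of $P$ on which the three numbers representing each clause have sum at least $-1$. It is nonempty, since $V=0$ is allowed.

Suppose that the formula is satisfiable. Encode a fixed satisfying assignment as a sign matrix, with $+1$ for true and for unused positions. Let $S$ be its entrywise product with $U$. Then $S$ is uniformly random, and $V=S$ satisfies all clause constraints. By Lemma 4.1, $C$ is a Yes instance with probability at least $0.97$.

Conversely, suppose that $C$ is not a No instance, and take $X\in C$ with $\sigma_{r+1}(X)\le\delta$. By (\ref{round}), at most $\frac98\theta N$ entries of $V$ have absolute value at most $1/3$. Declare a variable true when the number representing it is positive. A clause that avoids those entries is satisfied, since otherwise its sum would be less than $-1$. So at most $\frac98b\theta N\le\beta\ell$ clauses are violated.

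After a constant number of repetitions, an algorithm as in the statement would therefore solve the task in Gap-ETH in time $2^{2c''c_\theta\ell}\ell^{O(1)}$. This is impossible for $c''<c_0/(2c_\theta)$. The argument allows any fixed $r$. It also allows $r=\ell$, for which $\kappa=c_\theta$. \eop

\section{Application to systems of quadratic equations}

Let $A_1,\dots,A_l\in S^n$ with $n\ge2$. Hiriart-Urruty \cite{HU} asked for conditions under which
\begin{equation}\label{quad}
x^TA_ix=0\ \ (i=1,\dots,l)\qquad\Longrightarrow\qquad x=0 .
\end{equation}
The classical condition, that $\sum_i\mu_iA_i\succ0$ for some $\mu$, is sufficient but not necessary. Zhao \cite[section 4]{Zhao} derived sufficient conditions from the dual of a relaxation of (\ref{zhao}). Theorem 2.4 gives a condition that is both necessary and sufficient. Certificates that use a separate low-degree identity on each region of a cover are developed for general polynomials in \cite{ADHS}. Our point is the bound on the number of regions.

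For $U\in\R^{n\times2}$, let $\mathcal F(U)$ be the family of matrices
\[
\tfrac12I-(Uw)(Uw)^T,\qquad(Uw)(Uw)^T-\tfrac32I,\qquad w\in W_2 .
\]
It has at most $162$ members. A \emph{splitting tree} is a finite rooted tree in which the edges leaving each interior node are labelled by all the members of some family $\mathcal F(U)$. The matrix $U$ may vary with the node. Put
\[
C=\{X\in S^n:\ X\succeq0,\ \tr(X)=1,\ \langle A_i,X\rangle=0\ \ (i=1,\dots,l)\},
\]
and let $\omega=\min_{X\in C}\sigma_2(X)$, with $\omega=\infty$ if $C$ is empty. Clearly (\ref{quad}) holds if and only if $\omega>0$.

\textbf{Theorem 5.1.} \emph{Property (\ref{quad}) holds if and only if there is a splitting tree with the following property. For every leaf, if $H_1,\dots,H_h$ are the labels on the path to it, then
\begin{equation}\label{cert}
\sum_{i=1}^l\mu_iA_i-\sum_{j=1}^ht_jH_j\succ0\qquad\text{for some }\mu\in\R^l\text{ and }t_1,\dots,t_h\ge0 .
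\end{equation}
In that case the tree can be chosen with depth at most $224/\omega+1$, whatever $n$ and $l$ are.}

\emph{Proof.} Suppose that such a tree exists, and that a unit vector $x$ solves the system. For any $U$, the $2\times2$ matrix $U^Txx^TU$ is singular, so its distance from $I$ is at least $1$. By (\ref{net}), $x^THx\ge0$ for some $H\in\mathcal F(U)$. Hence there is a leaf with $x^TH_jx\ge0$ for all $j$. This contradicts (\ref{cert}).

Conversely, let $\omega>0$. If $C$ is empty, take the tree with one node. Otherwise run $\Search(C,0,1,\omega/2)$, which must report failure. As $\|X\|_*=1$ on $C$, Theorem 2.4(ii) applies with $L=4/\omega$ and gives the bound on the depth. Consider a branching at $X\in C$, in the original scale, and let $v_1,v_2$ be leading orthonormal eigenvectors of $X$. We may take $q_i=(v_i^T,v_i^T)^T/\sqrt2$. On symmetric matrices $X'$ of trace one, the cuts (\ref{cuts}) then read $\langle H,X'\rangle\ge0$ with $H\in\mathcal F(U)$, where $U$ has columns $\sigma_i(X)^{-1/2}v_i$. So the search tree is a splitting tree.

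In both cases every leaf is empty. Thus the compact convex set
\[
\big\{\big((\langle A_i,X\rangle)_i,(\langle H_j,X\rangle)_j\big):\ X\succeq0,\ \tr(X)=1\big\}
\]
is disjoint from the closed cone $\{0\}\times\R^h_+$. By strict separation, some linear functional $(\mu,-t)$ is positive on the set and nonpositive on the cone. The second property gives $t\ge0$, and the first gives (\ref{cert}). \eop

The classical condition is the case of a tree with one node. In general the certificate consists of at most $162^{224/\omega+1}$ matrix inequalities, each of order $n$.

\section{Conclusions}

The approximation of rank minimization by semidefinite models needs neither a bounded feasible set nor a minimum rank element of least Frobenius norm. On convex sets the price of dropping these hypotheses is determined by the norm defect. One convex problem suffices when $\Delta\le\delta^2$. When $\Delta/\delta^2$ exceeds an absolute constant, the logarithm of the number of convex problems required in the worst case is of exact order $r^*\min\{\Delta/\delta^2,\sqrt{r^*\Delta}/\delta\}$. The constants in our bounds are large, and we have not tried to optimize them or to test the scheme numerically.

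\end{document}
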